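\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\pf}[1]{\textit{Proof: See Appendix #1.}\hfill$\square$}

\begin{document}

\title{\huge Optimal Error Accumulation for Range Constrained Decentralized Federated Learning Over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL), devices repeatedly average their models over short wireless links, and the errors made along the way accumulate. The accumulation is measured by the noise gain of the mixing matrix. For $N$ devices with a fixed radio range, it is known to be at least of order $N$ on a chain or ring and $\log N$ on a planar grid, provided that the weights are symmetric or translation invariant. DFL only needs doubly stochastic weights, and we show that both limits fail in this larger class. On a chain or ring whose links span at most $r$ devices, the optimal gain at the worst device is $N^{\Theta(1/r)}$. We give an explicit construction and a converse that holds for every doubly stochastic matrix. A polylogarithmic range makes the gain bounded, whereas symmetric weights need a range of order $\sqrt N$. On the planar grid, a constant range gives a bounded gain together with a mixing time of the order of the diameter. Each design is one fixed nonnegative matrix, and each device stores one model. For digital transmission, these results determine the best scaling of the tolerable packet loss rate. For analog transmission, they determine the best scaling of the accumulated channel noise and improve the convergence bound of DFL.
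\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains a common model on data that remain on the devices. Decentralized federated learning (DFL) also removes the server, so that each device alternates between local training and weighted averaging with its neighbors. Over a wireless network, every step of this process adds an error. Gradients are noisy, digital packets are lost, and analog signals are received in noise. Averaging must disperse these errors as fast as they arrive, and a short radio range makes this difficult.

Three lines of work address this issue: 1) DFL over unreliable links, 2) noise in consensus networks, and 3) nonreversible mixing. In the first, convergence has been studied under packet loss \cite{ye} and under digital and analog transmission \cite{xing}. Yan and Li \cite{yan} considered $\tau_1$ local steps followed by $\tau_2$ communication rounds, with chains and rings among their examples. They asked for the smallest delivery probability and the largest channel noise that DFL can tolerate. They assume that the mixing matrix is doubly stochastic, and then treat it as symmetric.

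The second line suggests that the answers are dictated by the topology. The steady-state disagreement under additive noise was minimized over symmetric weights in \cite{xiao}, and a discounted version describes the effect of topology on learning \cite{vogels}. Bamieh \emph{et al.} \cite{bamieh} proved that, for local translation invariant feedback, it grows like $N$ in one dimension and like $\log N$ in two. These limits were extended to translation invariant dynamic feedback from relative measurements \cite{tegling}. For reversible weights, the disagreement is governed by effective resistances \cite{lovisari,jad}. Asymmetric weights reduce the order on a chain to $\sqrt N$ \cite{lin}, but that design follows a leader and does not compute an average.

In the third line, lifted nonreversible chains accelerate averaging \cite{dhn,clp,jss}. Fast mixing does not by itself remove noise, because a disturbance that travels along one lane stays concentrated. Unpredictable paths \cite{bpp} do spread at a nearly ballistic rate on all time scales, but they use unbounded hidden memory. To our knowledge, the best noise accumulation attainable by a fixed doubly stochastic matrix of limited range has not been determined in either one or two dimensions.

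This paper determines its order of growth in the plane and the order of its exponent on chains and rings. The contributions are the following.
\begin{itemize}
\item On a chain or ring of range $r$, we construct a mixing matrix with noise gain $N^{O(1/r)}$ and mixing time $N^{1+O(1/r)}$. We prove that every doubly stochastic matrix has gain $N^{\Omega(1/r)}$ at some device. The range therefore controls the exponent of $N$, while for symmetric weights it only controls the prefactor. The construction extends to every connected deployment.
\item On the planar grid, we obtain a bounded gain and the optimal mixing time $O(\sqrt N)$ with links of constant length. This design is a lattice form of the layered flows of \cite{mdm}, and its analysis adapts the resolvent method of \cite{wei}.
\item We show that the gain controls both tolerance questions of \cite{yan} from above and below, and we give a convergence bound for DFL in terms of it. These reductions use standard second moment and descent arguments, as in \cite{csz,kolo}.
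\end{itemize}

Section II gives the model. Section III contains the main theorems. Sections IV and V apply them to digital and analog transmission, and Section VI concludes. The main proofs are in the appendices.

\section{System Model and Preliminaries}
There are $N\ge2$ devices. Device $i$ holds a loss $F_i$ and a model $\bw_i$, which is the $i$-th row of a matrix $\bw$. The global loss is $F=\frac1N\sum_iF_i$, and the mean model is $\bar\bw$. We write $\bJ=\frac1N\one\one^T$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Local training model}
All devices start from the same model. In each of $T$ update rounds, every device takes $\tau_1$ stochastic gradient steps with learning rate $\eta$. The devices then perform $\tau_2$ communication rounds.

\subsection{Communication model}
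An error-free communication round replaces $\bw$ by $\bP\bw$. In the \emph{chain of range $r$}, devices $i,j\in\{1,\dots,N\}$ are linked if $|i-j|\le r$. The \emph{ring of range $r$} uses the cyclic distance. The \emph{grid of range $r$} is the torus $\mathbb Z_n^2$, with $N=n^2$ and links of Euclidean length at most $r$.

A ring contains a chain of the same range. Conversely, folding places a ring of range $r$ inside a chain of range $2r$. It likewise places the torus inside an ordinary square array.

\subsection{Preliminaries}
\subsubsection*{Assumption 1}
\textit{The matrix $\bP$ is fixed, nonnegative and doubly stochastic, and $P_{ij}=0$ unless $i=j$ or $i$ and $j$ are linked.}

This preserves the mean model and does not imply $\bP=\bP^T$. The next assumption is used only in Theorem 5.

\subsubsection*{Assumption 2}
\textit{Each $F_i$ is $\beta$-smooth, the initial value of $F-\inf F$ is at most $\Delta$, and $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\le\zeta^2$ everywhere. Given the past, the stochastic gradients are unbiased, independent across devices, and of variance at most $\varsigma^2$.}

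\textit{Definition 1 (Noise gain): Let $h_t=\max_i\|e_i^T(\bP^t-\bJ)\|^2$ and}
\begin{equation}
V_i=\sum_{t\ge0}\|e_i^T(\bP^t-\bJ)\|^2,\qquad H=\sum_{t\ge0}h_t .
\end{equation}
\textit{The noise gain is $\Vm=\max_iV_i$. The mixing time $\tm$ is the least $t$ with $\|\bP^t-\bJ\|\le\frac12$.}

If independent noise of unit variance enters every device in every round, then $V_i$ is the steady-state variance of $\bw_i-\bar\bw$. Clearly $\Vm\le H$. We prove upper bounds for $H$ and lower bounds for $\Vm$. Since $\|\bP\|=1$, each summand of $V_i$ is nonincreasing in $t$, and
\begin{equation}\label{basic}
h_t\le\frac{\Vm}{t+1},\qquad h_{t+\tm}\le\frac{h_t}{4}.
\end{equation}

\textit{Definition 2: Let $\kappa_i=\sum_{j\ne i}P_{ij}^2\le1$ and $\kappa=\min_i\kappa_i$. The matrix $\bP$ is active if $P_{ii}\le\frac34$ for all $i$.}

An active matrix on a network of maximum degree $D$ has $\kappa\ge1/(16D)$. Our benchmark is the following form of the limits in \cite{bamieh,lovisari}.

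\textit{Proposition 1: If $\bP$ is normal, in particular symmetric or translation invariant, then $\Vm\ge cN/r^2$ on the chain and ring, and $\Vm\ge c(\log N)/r^2$ on the grid.}

\textit{Proof:} Assume $\Vm<\infty$, and let $\mathbf L=\bI-(\bP+\bP^T)/2$ act on $\one^\perp$. Since $1-|\lambda|^2\le2(1-\mathrm{Re}\,\lambda)$, normality gives $\sum_iV_i\ge\frac12\mathrm{tr}\,\mathbf L^{-1}$. A unit Fourier vector $f$ of frequency $\omega\ne0$ satisfies $f^*\mathbf Lf\le r^2|\omega|^2/2$. By Jensen's inequality, $\sum_iV_i\ge r^{-2}\sum_{\omega\ne0}|\omega|^{-2}$, which gives both bounds.\hfill$\square$

\section{Performance Limits of Mixing Matrices}
In this section, we optimize the noise gain over all matrices that satisfy Assumption 1.

\subsection{Chains and rings}
\textit{Theorem 1: Let $N$ be sufficiently large. If $1\le r\le\log N/\log\log N$, then the chain and the ring of range $r$ admit an active matrix with}
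\begin{equation}
H\le N^{C/r},\qquad \tm\le N^{1+C/r}.
\end{equation}
\textit{If $r\ge\log^{31}N$, they admit an active matrix with $H\le2$ and $\tm\le N/\log N$.}

\pf{A}

View $\bP$ as a random walk. The construction moves the walk along a closed one-way route that has optional loops on many length scales, and the loops contain smaller loops of their own. Two walks from the same device therefore separate almost linearly in time. The loops of different strands are staggered, so that each further scale adds only two strands at any location. The next theorem shows that this cost cannot be avoided.

\textit{Theorem 2: Let $N$ be sufficiently large and $1\le r\le c\log N/\log\log N$. Every doubly stochastic matrix on the chain or ring of range $r$ satisfies}
\begin{equation}
\Vm\ge N^{c/r}.
\end{equation}
\textit{For every $r$, it also satisfies $\Vm\ge\frac1{6r}\log\frac N{6r}$.}

\pf{B}

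The proof shows that a nearly invariant set of devices can disperse noise quickly only if, somewhere, it splits into two nearly invariant sets running side by side. The argument is then repeated inside one of them. Fewer than $r$ such splits fit into $r$ consecutive devices.

Together, the theorems give an optimal gain of $N^{\Theta(1/r)}$. They also show that the smallest range allowing a bounded gain is $(\log N)^{\Theta(1)}$. By Proposition 1, symmetric weights need a range $\Omega(\sqrt N)$.

\textit{Corollary 1: Suppose that devices at arbitrary positions form a connected network at radio range $d$. At radio range $3rd$, they admit the matrices of Theorem 1.}

\textit{Proof:} The cube of a connected graph with at least three vertices has a Hamiltonian cycle \cite{sek}. This cycle gives a ring of range $r$.\hfill$\square$

\subsection{Planar grids}
\textit{Theorem 3: For $n\ge8$, the grid of range $1$ admits an active matrix with $H\le C$. If $n$ is also even, the grid of range $2$ admits an active matrix with}
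\begin{equation}
H\le C,\qquad \tm\le C\sqrt N .
\end{equation}

\pf{C}

Both orders are optimal, because $H\ge\frac12$ and information must cross the network. In this design, the rows carry models at speeds that depend on the binary digits of the row index. As a disturbance diffuses across rows, the differences in speed stretch it along them.

\section{Performance Analysis on Digital Transmission}
\subsection{Digital transmission mechanism}
As in \cite{yan}, each packet arrives independently with probability $p$, and a lost packet is omitted from the weighted sum. There is no retransmission. We let a device keep its own model and scale received packets by $1/p$. One round then applies a random matrix with entries $\hat P_{ii}=P_{ii}$ and $\hat P_{ij}=P_{ij}\xi_{ij}$. The gains $\xi_{ij}$ are independent across links and rounds, with mean one and variance $\sigma^2=(1-p)/p$. The aggregation error after $t$ rounds is
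\begin{equation}
\mathcal E_t=N\max_i\E\|e_i^T(\hat\bP_t\cdots\hat\bP_1-\bJ)\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, every device obtains the initial mean with mean square error at most $\mathcal E_t\cdot\frac1N\sum_k\|\bw_k\|^2$.

\subsection{Performance Analysis}
\textit{Theorem 4: For every $t$, $\mathcal E_t\ge\frac12\min\{1,\sigma^2\kappa\Vm\}$. If $\sigma^2(H+t/N)\le\frac14$, then}
\begin{equation}
\mathcal E_t\le\underbrace{4N\,2^{-t/\tm}}_{\text{incomplete mixing}}+\underbrace{6\sigma^2(H+t/N)}_{\text{packet loss}} .
\end{equation}

\pf{D}

The proof uses only the mean and variance of the gains, so it also covers residual fading. We call a loss rate $1-p$ \emph{tolerable} if $\mathcal E_{\tau_2}\le\frac14$ for some $\tau_2$.

\textit{Corollary 2: Over active matrices, the best tolerable loss rate on a chain or ring is $N^{-\Theta(1/r)}$ for $r\le c\log N/\log\log N$. A loss rate independent of $N$ is tolerable when $r\ge\log^{31}N$. The same holds on the grid of range $2$ and even side, with $\tau_2=O(\sqrt N\log N)$.}

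\textit{Proof:} For achievability, take $\tau_2=\lceil\tm\log_2(32N)\rceil$ and $\sigma^2\le1/(48(H+\tau_2/N))$, and apply Theorems 1, 3 and 4. The converse follows from Theorems 2 and 4, since $\kappa\ge1/(32r)$.\hfill$\square$

\textit{Remark 1: The converse concerns active matrices and the omission rule above. A device can reduce link errors by almost ignoring its neighbors, but its gradient noise then accumulates, and Theorem 2 covers such matrices as well. Replacing a lost packet by the receiver's own model is a different protocol with different error behavior \cite{frasca}.}

\section{Performance Analysis on Analog Transmission}
\subsection{Analog transmission mechanism}
After equalization, device $i$ receives $\bw_j+\mathbf n_{ij}$ from device $j$. We assume that the noises are centered and independent across links and rounds, with $\E\|\mathbf n_{ij}\|^2=\nu^2<\infty$. A round thus applies $\bP$ and adds independent noise of power $\kappa_i\nu^2$ at device $i$.

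\subsection{Performance Analysis}
\textit{Theorem 5: After $t$ communication rounds, the accumulated channel noise has power at most $\nu^2(H+t/N)$ at every device. As $t\to\infty$, its contribution to $\E\|\bw_i-\bar\bw\|^2$ tends to a limit in $[\kappa\nu^2V_i,\nu^2V_i]$. Moreover, let}
\[
\Gamma=\tau_1(1+H/\tau_2),\qquad\Theta=\tau_1(1+2\tm/\tau_2).
\]
\textit{Under Assumption 2 and for $\eta\le1/(3\beta\Theta)$, the mean models $\bar\bw_l$ before the local steps satisfy}
\begin{equation}\label{learn}
\begin{aligned}
\frac1{\tau_1T}&\sum_{l<\tau_1T}\E\|\nabla F(\bar\bw_l)\|^2
\le\frac{2\Delta}{\eta\tau_1T}+\frac\beta N\Big(\eta\varsigma^2+\frac{\tau_2\nu^2}{\eta\tau_1}\Big)\\
&+4\beta^2\big(\eta^2\varsigma^2\Gamma+\nu^2H+2\eta^2\zeta^2\Theta^2\big).
\end{aligned}
\end{equation}

\pf{E}

The network enters \eqref{learn} only through $H$ and $\tm$, and our designs reduce both. For example, take $\tau_1=\tau_2=1$, $\zeta=\nu=0$ and $\eta$ of order $\sqrt{N/T}$. Then \eqref{learn} gives the centralized rate $O(1/\sqrt{NT})$ once $T$ exceeds the order $N\tm^2+N^3H^2$. On a ring of fixed range, this threshold is at least of order $N^5$ for symmetric weights. Theorem 1 lowers it to $N^{3+O(1/r)}$, close to the value $N^3$ that the same bound gives on an expander.

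\subsection{Performance Comparison}
The noise gains are collected below. For active matrices, their reciprocals give the tolerable loss rate and the noise power allowed for a fixed disagreement. These conversions hold up to the factor $\kappa$ and the mixing term in Theorem 4.
\begin{center}\small
\begin{tabular}{lcc}\hline
Network & Normal $\bP$ & Best $\bP$\\\hline
Chain or ring, fixed $r$ & $\Omega(N/r^2)$ & $N^{\Theta(1/r)}$\\
Chain or ring, $r=\lceil\log^{31}N\rceil$ & $\ge N^{1-o(1)}$ & $\Theta(1)$\\
Grid, fixed $r$ & $\Omega(\log N)$ & $\Theta(1)$\\\hline
\end{tabular}
\end{center}

\section{Conclusions}
We have studied error accumulation in DFL over all fixed doubly stochastic matrices of limited range. The familiar growth laws in one and two dimensions depend on symmetry or translation invariance of the weights. Without these restrictions, the optimal noise gain is $N^{\Theta(1/r)}$ on chains and rings and is bounded on planar grids. The results are asymptotic. The constants in our exponents are far apart, and we make no claim about small networks. The sharp exponent, the exact range needed for a bounded gain, and the optimum for the average device remain open.

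\appendices
\section{Proof of Theorem 1}
Auxiliary symbols are local to each appendix, and $X_t$ denotes the Markov chain with transition matrix $\bP$. We use the following lemma.

\textit{\textbf{Lemma 1}: Let $K,q\ge1$ be integers such that $m=\lfloor(N/2q)^{1/K}\rfloor\ge2K+2$. The chain of range $8(K+1)q$ admits an active matrix with $H\le1+Cm^{10}/q$ and $\tm\le Cm^6N/q$.}

For $16\le r\le\log N/\log\log N$, apply it with $q=1$ and $K=\lfloor r/8\rfloor-1\ge r/24$. For $r<16$, use the weight $\frac14$ between adjacent devices, which gives $H\le\frac43\tm=O(N^2)$. For the last claim, take $q=\lceil\log^{30}N\rceil$ and $K=\lfloor\log N/(2\log\log N)\rfloor$, so that $m=(\log N)^{2+o(1)}$. It remains to prove the lemma.

\textit{1) The matrix:} Put $b=m-2\ge2K$. Then $b^k\ge m^k/e$ for $k\le K$. Since $(1+1/m)^K<2$, the chain can be cut into $2m^K$ consecutive clusters $u$ of sizes $q_u\in[q,2q]$.

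A \emph{wire} of level $0$ is a cluster. A wire of level $k$ consists of $m$ wires of level $k-1$. Of these, $b$ \emph{main} wires are joined in series. The other two are joined in series to form a \emph{loop}, which starts and ends at the entrance of one main wire. Whenever the walk reaches this junction, from upstream or from the loop, a fair coin sends it into the loop or into that main wire. Coin tosses take no time. The whole network consists of two wires of level $K$ joined in a cycle.

These rules define the probability $R_{uv}$ that cluster $v$ follows cluster $u$. If every cluster emits unit flow, then so does every wire. Each junction then receives two units and sends one each way. By downward induction on the level, every wire receives unit flow. Hence $R$ is doubly stochastic. For $i\in u$ and $j\in v$, set
\[
P_{ij}=\frac1{q_v}\Big[\Big(1-\frac q{2q_u}\Big)1_{\{u=v\}}+\frac q{2q_u}R_{uv}\Big].
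\]
This matrix is doubly stochastic and active.

\textit{2) The range:} We lay each level-$k$ wire, in one of the two directions, along a cell $[jb^k,(j+1)b^k]$. The two top wires lie along $[0,b^K]$ in opposite directions. Suppose that a level-$k$ cell, $k\ge1$, carries at most $2(K-k+1)\le b$ wires. Assign a different subcell to each of them. Each wire lays its main wires along the $b$ subcells, and lays its loop out and back along its assigned subcell. A subcell thus carries at most two more wires than its parent cell, and the induction continues.

In the end, every unit cell carries at most $2K+2$ clusters. Also, $R_{uv}>0$ only if the cells of $u$ and $v$ share an endpoint. Place the clusters on the chain in the order of their cells. Every link then has length at most $2(2K+2)\cdot2q$.

\textit{3) Transit times:} Let $D$ be the time needed to traverse a level-$k$ wire. For $k=0$, it is geometric with mean $2q_u/q\in[2,4]$ and variance at most $12$. For $k\ge1$, it is the sum of $b$ independent main transits and $G$ independent loop transits. Here $\Pr(G=g)=2^{-g-1}$ for $g\ge0$, so that $\E G=1$ and $\mathrm{Var}\,G=2$. Induction gives
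\begin{equation}\label{mom}
D\ge b^k,\quad 2m^k\le\E D\le4m^k,\quad\mathrm{Var}\,D\le12m^{2k},
\end{equation}
where the last bound uses $12m+128\le12m^2$. During one traversal, each cluster of the wire is entered once on average. Each of its devices is therefore visited $2/q$ times on average.

We claim that the characteristic function $\phi$ of $D$ satisfies, for $k\ge1$ and $|\omega|\le\pi$,
\begin{equation}\label{cf}
|\phi(\omega)|\le e^{-c\min\{x,x^2\}},\qquad x=|\omega|m^{k-2}.
\end{equation}
The loop of a level-$(j+1)$ wire contributes the factor $1/(2-\psi)$, where $\psi$ is the characteristic function of one loop transit. That transit has mean at least $4m^j$ and second moment at most $88m^{2j}$. If $y=|\omega|m^j\le\frac1{22}$, then $|1-\psi|\ge4y-44y^2\ge2y$. Hence $|2-\psi|^2\ge1+|1-\psi|^2\ge e^{2y^2}$. Keeping only main wires at the higher levels, we obtain
\[
|\phi(\omega)|\le\exp(-y^2b^{k-j-1})\qquad(j<k).
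\]
For $|\omega|\le\frac1{22}$, take the largest $j\le k-1$ with $y\le\frac1{22}$. If $j=k-1$, then $y\ge x$. Otherwise $y\ge1/(22m)$, and so $y^2b^{k-j-1}\ge x/(22e)$. For $|\omega|>\frac1{22}$, each of $b^k$ geometric factors has modulus at most $e^{-c}$. This proves \eqref{cf}. Fourier inversion now gives
\begin{equation}\label{atom}
\max_d\Pr(D=d)\le Cm^{2-k}.
\end{equation}

From any device, the expected time to leave its level-$k$ wire is at most $7m^k$. Indeed, after leaving the current subwire, the walk needs at most one loop wire and part of a full transit. This adds at most $4m^{k-1}+4m^k\le5m^k$ at level $k$.

\textit{4) Spreading:} Let $176m\le t\le m^K$, and choose $k$ with $176m^k\le t<176m^{k+1}$. Let $\theta$ be the time at which the walk leaves its initial level-$k$ wire. Let $D$ be the transit time of the next such wire. Since $\E(\theta+D)\le11m^k$, we have $\Pr(\theta+D>t)\le\frac1{16}$.

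Condition on $\theta$ and on the identity of that next wire. The walk after time $\theta+D$ is then independent of $D$ and consists of complete level-$k$ traversals. At most $t/b^k+1$ of them begin within $t$ steps. By \eqref{atom},
\begin{align*}
Q_{ij}&:={\Pr}_i(X_t=j,\ \theta+D\le t)\\
&\le Cm^{2-k}\Big(\frac t{b^k}+1\Big)\frac2q\le\frac Bt,\qquad B=\frac{Cm^4}q .
\end{align*}
The nonnegative matrix $\bP^t-Q$ has row sums at most $\frac1{16}$ and column sums at most one. Its norm is therefore at most $\frac14$. For $1\le t<176m$, the same conclusions hold with $Q=\bP^t$, whose entries are at most $1/q$.

Thus $a_t=\max_i\|e_i^T\bP^t\|$ satisfies $a_1\le\sqrt B$ and $a_{2t}\le\sqrt{B/t}+a_t/4$. Induction gives $a_t\le3\sqrt{B/t}$ at powers of two. By monotonicity,
\begin{equation}\label{spread}
h_t\le18B/t\qquad(1\le t\le m^K).
\end{equation}

\textit{5) Mixing:} Fix one top wire, and let $\theta_i$ be the first time that the walk from $i$ passes its entrance. Then $\E\theta_i\le11m^K$. Let $S$ be the duration of the next $n$ laps. Its law $g$ does not depend on $i$ or $\theta_i$, and the walk starts afresh at time $\theta_i+S$.

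Let $\lambda\ge1$ and $|d|\le\lambda m^K$. Parseval's identity and \eqref{cf} give
\[
\|g-g(\cdot-d)\|^2\le Cd^2m^{6-3K}n^{-3/2}.
\]
By \eqref{mom}, an interval of length $C\lambda\sqrt n\,m^K$ carries all but $C\lambda^{-2}$ of both laws. The Cauchy--Schwarz inequality on this interval yields
\[
\|g-g(\cdot-d)\|_1\le C\lambda^{-2}+C(\lambda^3m^6/n)^{1/2}.
\]
Consequently, any two rows of $\bP^t$ differ in $\ell^1$ by at most
\[
C\big(\lambda^{-1}+(\lambda^3m^6/n)^{1/2}+nm^K/t\big).
\]
Here the first term includes the event $\theta_i>\lambda m^K$, and the last accounts for $\theta_i+S>t$. Choose $\lambda$, then $n/m^6$, and then $t/(nm^K)$ to be large constants, so that this bound is at most $\frac18$. The rows of $\bP^t-\bJ$ then have $\ell^1$ norm at most $\frac18$, and its columns have $\ell^1$ norm at most $2$. Hence $\tm\le Cm^{K+6}\le Cm^6N/q$. Finally, \eqref{basic} and \eqref{spread} give
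\[
H\le1+CBK\log m+\tfrac43\tm h_{m^K}\le1+Cm^{10}/q .
\]
This proves the lemma.

\section{Proof of Theorem 2}
A row of $\bP^t$ has at most $3rt$ nonzero entries for $t\ge1$. So the $t$-th summand of $V_i$ is at least $1/(6rt)$ for $1\le t\le N/(6r)$. This proves the second claim.

For the first claim, it suffices by folding to treat the chain. Assume $\Vm<\infty$, and put $M=\lceil C_0r(1+\Vm)\rceil$. The absolute constant $C_0$ is large enough that $Cr\le M$ for every constant $C$ below. By \eqref{basic}, for every set $S$ and $1\le t\le N$,
\begin{equation}\label{S}
{\Pr}_i(X_t\in S)\le\sqrt{M|S|/t}.
\end{equation}
Double stochasticity implies that $\bP$ contracts $\ell^1$, and that
\begin{equation}\label{energy}
\sum_{i,j}P_{ij}(f_j-f_i)^2=2\langle f,f-\bP f\rangle\le2\|f\|_\infty\|\bP f-f\|_1 .
\end{equation}

A \emph{window} is a set of $r$ consecutive devices. A set is \emph{dense} in an interval if it meets every window inside that interval. A \emph{configuration of order $j$ and length $L$} consists of an interval $\tilde I$ of $5L$ devices with middle fifth $I$, a function $\rho$ with values in $[0,1]$, and disjoint sets $\Gamma_1,\dots,\Gamma_j$, such that:
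\begin{itemize}
\item[(a)] each $\Gamma_l$ is dense in $\tilde I$, and $\rho=0$ on it;
\item[(b)] $\{\rho=1\}$ is dense in $I$, and $\rho=0$ outside the middle three fifths of $\tilde I$;
\item[(c)] $\|\bP\rho-\rho\|_1\le M$.
\end{itemize}
The cutoff $\chi_i=(1-\mathrm{dist}(i,I)/L)_+$ satisfies
\begin{equation}\label{cut}
\textstyle\sum_{i,j}P_{ij}|\chi_j-\chi_i|\le5r\qquad(L\ge r).
\end{equation}

\textit{\textbf{Lemma 2}: A configuration of length $L\ge M^{100}$ yields a configuration of the next order and of length at least $L/M^{92}$.}

Suppose that $\lfloor N/5\rfloor\ge M^{100r}$. Start from order $0$ with $L=\lfloor N/5\rfloor$ and $\rho=\chi$, and apply the lemma $r$ times. A window of the final interval $I$ then meets $r+1$ disjoint sets, which is impossible. Hence $M>\lfloor N/5\rfloor^{1/(100r)}$. For $r\le c\log N/\log\log N$, the factor $C_0r$ can be absorbed, and the theorem follows. We now prove the lemma.

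\textit{1) The drift cannot average out:} Define
\[
y_i=\sum_{k\le i}\rho_k,\qquad\varphi_k=\sum_{i,j}\epsilon_{ijk}P_{ij}\rho_j,
\]
where $\epsilon_{ijk}=1_{\{k\le j\}}-1_{\{k\le i\}}$. Thus $y$ measures position by the mass of $\rho$, and $\varphi_k$ is the flux of $\rho$ across a cut. We have $y_j-y_i=\sum_k\epsilon_{ijk}\rho_k$ and $|\varphi_k|\le r$. Double stochasticity gives $\varphi_k-\varphi_{k+1}=(\rho-\bP\rho)_k$. By (c), $\varphi$ has total variation at most $M$.

Let $g=\rho\cdot(\bP y-y-\varphi)$, with the product taken entrywise. Then $\|g\|_\infty\le2r$ and $\|g\|_1\le6rL$. Put $T=\lfloor L/M^7\rfloor$. Let $S_0$ be the set of devices in the central half of $I$ at which $\rho=1$, so that $|S_0|\ge L/(3r)$. Start the walk at a uniform $i\in S_0$. It stays in $I$ for $T$ steps. Write
\[
y(X_T)-y_i-T\varphi_i=\sum_{t<T}g(X_t)+Z .
\]
The remainder $Z$ is the sum of a martingale of variance at most $r^2T$ and of
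\[
\sum_{t<T}\big[\big((1-\rho)(\bP y-y-\varphi)\big)(X_t)+\varphi(X_t)-\varphi_i\big].
\]
For $t<T$, we have $\sum_{i\in S_0}\E_i(1-\rho(X_t))\le\|\rho-\bP^t\rho\|_1\le TM$. Since $|X_t-i|\le rT$, we also have $\sum_{i\in S_0}\E_i|\varphi(X_t)-\varphi_i|\le3rTM$. Therefore
\[
\E|Z|\le r\sqrt T+15r^2MT^2/L\le2T/M^4 .
\]
By (b), at most $r(4T/M^3+1)\le T/M^2$ devices $k\in I$ satisfy $|y_k-y_i-T\varphi_i|\le2T/M^3$. By \eqref{S}, $X_T$ is one of them with probability at most $\frac12$. Also, $\Pr(|Z|>T/M^3)\le\frac14$. Thus $|\sum_{t<T}g(X_t)|\ge T/M^3$ with probability at least $\frac14$.

The counting measure is invariant under $\bP$. Summing over all starting points, we obtain
\begin{equation}\label{gu}
\frac L{M^7}\le\sum_i\E_i\Big(\frac1T\sum_{t<T}g(X_t)\Big)^2=\langle g,u\rangle,
\end{equation}
where
\[
u=\frac gT+\sum_{t=1}^{T-1}\frac{2(T-t)}{T^2}\bP^tg .
\]
The coefficients sum to one and have total variation at most $4/T$. Hence $\|u\|_\infty\le2r$ and $\|\bP u-u\|_1\le24rL/T\le M^8$.

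\textit{2) Nearby devices have different values of $u$:} By the definitions of $g$ and $\varphi$,
\[
\langle g,u\rangle=\sum_{i,j,k}\epsilon_{ijk}P_{ij}\rho_k\big[\rho_i(u_i-u_k)+(\rho_i-\rho_j)u_k\big].
\]
By \eqref{energy} and the Cauchy--Schwarz inequality over $i\in\tilde I$, the second part is at most $2r^2\sqrt{10LM}\le L/(2M^7)$. So \eqref{gu} implies
\[
\sum_{0<|i-k|\le r}\rho_i\rho_k|u_i-u_k|\ge\frac L{2M^7}.
\]
This sum has at most $6rL$ nonzero terms, each at most $4r$. Put $\delta=M^{-9}$. The terms below $4r\delta$ contribute at most $L/(4M^7)$. Hence at least $L/M^8$ ordered pairs with $|i-k|\le r$ satisfy
\begin{equation}\label{split}
\rho_i\ge\delta,\qquad\rho_k\ge\delta,\qquad|u_i-u_k|\ge\delta .
\end{equation}

\textit{3) The values persist over long intervals:} Let $z_i=(\rho_i,u_i)$. Take a $(\delta/10)$-net of $[0,1]\times[-2r,2r]$ in the maximum norm, with at most $M^{19}$ points. For a net point $v$ and $a=1,2,3$, let
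\[
U_v^a=\{i:\|z_i-v\|_\infty\le a\delta/10\}.
\]
Keep only those $v$ for which $U_v^1$ meets $\{\rho\ge\delta\}$. Then $U_v^3\subset\{\rho>0\}$.

For $a=1,2$, let $f_v^a$ take values in $[0,1]$, equal one on $U_v^a$, and vanish outside $U_v^{a+1}$. We choose it as a smooth function of $z_i$ whose first and second derivatives are at most $C\delta^{-2}$. Taylor's formula gives $|\bP f_v^a-f_v^a|\le d$ entrywise, where
\[
d_i=C\delta^{-2}\Big[|\bP\rho-\rho|_i+|\bP u-u|_i+\sum_jP_{ij}\|z_j-z_i\|^2\Big].
\]
By \eqref{energy}, $\|d\|_1\le M^{28}$.

Set $\Lambda=\lfloor L/M^{60}\rfloor$ and $L'=\lfloor\Lambda/M^{31}\rfloor\ge L/M^{92}$. For a fixed $v$, call a window a \emph{gap} if it misses $U_v^2$. Call a maximal interval of devices covered by no gap a \emph{run}. The runs cover $U_v^1$ and lie in the middle three fifths of $\tilde I$. The set $U_v^2$ is dense in each run. A run has a gap immediately on either side, so a walk that leaves it lands where $f_v^1=0$.

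Suppose that $i\in U_v^1$ lies in a run of length at most $\Lambda$. By \eqref{S}, the walk leaves this run within $t=4M\Lambda$ steps with probability at least $\frac12$. Optional stopping for $f_v^1$ gives $\frac12\le\sum_{s<t}(\bP^sd)_i$. Summing over $i$ shows that there are at most $2t\|d\|_1\le8L/M^{31}$ such devices.

There are at most $3L/\Lambda$ longer runs. Hence at most $36L/M^{31}$ devices are among the first or last $6L'$ devices of such a run. Discard the devices of these two kinds, for every $v$. Also discard every $i$ with $\sum_{|l-i|\le6L'}d_l>1$, of which there are at most $13L'M^{28}$. In total, at most $L/M^{10}$ devices are discarded. They belong to at most $L/M^9$ of the pairs in \eqref{split}. Thus some such pair $(i,k)$ remains.

\textit{4) The new configuration:} Choose $v,v'$ with $i\in U_v^1$ and $k\in U_{v'}^1$. By \eqref{split}, $\|v-v'\|_\infty\ge8\delta/10$. So $U_v^3$ and $U_{v'}^2$ are disjoint. Let $\tilde I'$ be an interval of $5L'$ devices containing $i$. It lies both in the $v$-run of $i$ and in the $v'$-run of $k$. With $\chi'$ denoting its cutoff, add $U_{v'}^2$ to the sets $\Gamma_l$ and put $\rho'=\chi'f_v^2$.

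The new set and the support of $\rho'$ are disjoint subsets of $\{\rho>0\}$. They therefore avoid all earlier sets $\Gamma_l$. Both $U_v^2$ and $U_{v'}^2$ are dense in $\tilde I'\subset\tilde I$. This gives (a) and (b). Finally, \eqref{cut} gives
\[
\|\bP\rho'-\rho'\|_1\le\sum_{l\in\tilde I'}d_l+5r\le1+5r\le M,
\]
which is (c). This proves the lemma.

\section{Proof of Theorem 3}
\textit{1) The matrix:} We first work on $\mathbb Z_n^2$ for any $n\ge4$. Write a row index $y\in\{0,\dots,n-1\}$ in binary as $\sum_ky_k2^k$. Set $k_*=\lfloor\frac12\log_2n\rfloor$ and
\[
a_k=\tfrac1{20}\big(2^{-k/2}+1_{\{k=k_*\}}\big),\qquad v(y)=\sum_ka_ky_k\le\tfrac14 .
\]
In the matrix $\bS$, device $(x,y)$ gives weight $\frac18$ to each of $(x,y\pm1)$, weight $v(y)$ to $(x+1,y)$, and the rest to itself. This matrix is doubly stochastic and active.

The Fourier transform in $x$ splits $\bS$ into the complex symmetric blocks
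\[
\bM_\theta=\bI-\tfrac18\mathbf L+(e^{\mathrm i\theta}-1)\,\mathrm{diag}(v).
\]
Here $\theta\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$, and $\mathbf L=\nabla^T\nabla$ is the Laplacian of the $n$-cycle. Each block is the average of $\bI-\frac14\mathbf L$ and a diagonal contraction. Hence
\begin{equation}\label{diss}
\|\bM_\theta f\|^2\le\|f\|^2-\tfrac18\|\nabla f\|^2 .
\end{equation}

\textit{2) A resolvent bound:} Let $\theta\ne0$, $|z|=1$, $\|f\|=1$ and $g=(\bM_\theta-z)f$. We claim that
\begin{equation}\label{res}
\varepsilon:=\|g\|\ge\gamma_\theta:=c\,(|\theta|^{3/2}+1/n).
\end{equation}
We may assume $\varepsilon\le|\theta|$. By \eqref{diss}, $\|\nabla f\|^2\le16\varepsilon$. With $b(y)=(e^{\mathrm i\theta}-1)v(y)+1-z$, we have
\begin{equation}\label{eq}
bf=g+\tfrac18\mathbf Lf .
\end{equation}
Taking the inner product with $f$ gives $|1-z|\le|\theta|/4+3\varepsilon$. Thus $\|b\|_\infty\le4|\theta|$.

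Let $\ell=2^k\le n/2$. Cut the rows into blocks $B$ that start at multiples of $2\ell$ and have lengths in $[2\ell,4\ell)$. On the first $\ell$ rows of $B$, take a tent function $\chi$ with $0\le\chi\le1$, $\sum\chi\ge c\ell$ and $|\nabla\chi|\le C/\ell$. Put $\psi=\chi(\cdot-\ell)-\chi$. On these rows $v(y+\ell)-v(y)=a_k$, so $|\sum\psi b|\ge c|\theta|a_k\ell$.

Let $f_B$ be the mean of $f$ on $B$. The Poincar\'e inequality on a path gives $\|f-f_B\|_B\le C\ell\|\nabla f\|_B$, where the last norm is over edges touching $B$. Multiply \eqref{eq} by $\psi$ and sum by parts to obtain
\[
|\theta|a_k\sqrt\ell\,|f_B|\le C\big(\|g\|_B+(\ell^{-1}+|\theta|\ell)\|\nabla f\|_B\big).
\]
Square this, sum over the blocks, and use the Poincar\'e inequality again. We get $|\theta|a_k\le C(\varepsilon+(\ell^{-1}+|\theta|\ell)\sqrt\varepsilon)$, and hence
\[
\varepsilon\ge c\min\{|\theta|a_k,\ (|\theta|a_k\ell)^2,\ (a_k/\ell)^2\}.
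\]
The largest $\ell\le2|\theta|^{-1/2}$ has $a_k\ge c|\theta|^{1/4}$ and gives $\varepsilon\ge c|\theta|^{3/2}$. The choice $k=k_*$ gives $\varepsilon\ge c/n$. This proves \eqref{res}.

\textit{3) The gain:} We use a discrete form of the argument in \cite{wei}. For a unit vector $f$, let $u_t=\min\{t,2T-t\}\bM_\theta^tf$ for $0\le t\le2T$, and $u_t=0$ otherwise. Parseval's identity in $t$ and \eqref{res} give
\[
\gamma_\theta^2\sum_t\|u_t\|^2\le\sum_t\|u_{t+1}-\bM_\theta u_t\|^2\le2T .
\]
The sum on the left is at least $\frac23T^3\|\bM_\theta^{2T}f\|^2$. Thus $\|\bM_\theta^{2T}\|\le\sqrt3/(\gamma_\theta T)$, and so
\begin{equation}\label{decay}
\|\bM_\theta^t\|\le2e^{-c\gamma_\theta t}.
\end{equation}
For a device $i$ in row $y$, Parseval's identity in $x$ gives
\[
\|e_i^T(\bS^t-\bJ)\|^2=\frac1n\Big\|\bM_0^te_y-\frac\one n\Big\|^2+\frac1n\sum_{\theta\ne0}\|\bM_\theta^te_y\|^2 .
\]
The matrix $\bM_0$ is circulant with eigenvalues $1-\frac12\sin^2(\pi j/n)$. Hence the first term does not depend on $y$, and its sum over $t$ is bounded. Also, $\|\bM_0^te_y\|^2\le Ct^{-1/2}+1/n$.

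In the second term, use the entrywise bound $|\bM_\theta|\le\bM_0$ for the first $\lceil t/2\rceil$ steps, and \eqref{decay} for the others. For $t\ge1$, this bounds the term by
\[
C(t^{-1/2}+n^{-1})\,t^{-2/3}e^{-ct/n}.
\]
The sum over $t$ is bounded. Thus $H(\bS)\le C$.

\textit{4) Fast mixing:} Now let the grid have side $2n$. Its four parity classes are copies of $\mathbb Z_n^2$. Let $\bS'$ be $\bS$ with the two axes exchanged, and put
\begin{gather*}
\mathbf D=\mathrm{diag}(\bS,\bS,\bS',\bS'),\qquad\mathbf E=\tfrac14\one_4\one_4^T\otimes\bI,\\
\bP=(1-1/n)\mathbf D+\mathbf E/n .
\end{gather*}
This matrix is active and has range $2$. Its powers are expectations of random words in the doubly stochastic matrices $\mathbf D$ and $\mathbf E$.

Let $\Pi$ and $\Pi'$ average over $x$ and $y$, respectively. By \eqref{decay}, there is an absolute integer $A$ such that $\|\bS^tf\|^2\le\|\Pi f\|^2+\frac14\|f\|^2$ for $t\ge An$. The same holds for $\bS'$ and $\Pi'$. If $f$ has mean zero, then $\|\Pi f\|^2+\|\Pi'f\|^2\le\|f\|^2$. It follows that
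\[
\mathbf E\mathbf D^t\mathbf E=\tfrac14\one_4\one_4^T\otimes\tfrac12(\bS^t+\bS'^t)
\]
has norm at most $\sqrt3/2$ on $\one^\perp$. A word of length $(A+2)n$ contains such a subword with probability at least $c$. Therefore $\tm(\bP)\le Cn$.

Let $G$ be the number of letters before the first $\mathbf E$, so that $\Pr(G=g)\le1/n$. By convexity and contraction,
\[
h_t(\bP)\le\E\,h_{\min\{t,G\}}(\bS)+n^{-2}\le h_t(\bS)+\frac{H(\bS)+1}n .
\]
By \eqref{basic}, $H(\bP)\le\frac43\sum_{t<\tm}h_t(\bP)\le C$. This proves the theorem.

\section{Proof of Theorem 4}
Fix $i$. The row $Z_t=e_i^T\hat\bP_1\cdots\hat\bP_t$ has the same law as $e_i^T\hat\bP_t\cdots\hat\bP_1$. Write $Z_{s+1}=Z_s\bP+d_s$. Given the past, the coordinates of $d_s$ are independent and centered, with total variance $\sigma^2\sum_k\kappa_kZ_s(k)^2$. Put
\[
y_s=\E\|Z_s(\bI-\bJ)\|^2,\qquad\mu_s=\E(Z_s\one-1)^2 .
\]
Then $u_s:=\E\|Z_s\|^2=y_s+(1+\mu_s)/N$, and device $i$ contributes $Ny_t+\mu_t$ to the maximum defining $\mathcal E_t$.

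By orthogonality and Jensen's inequality,
\[
\mu_t=\sum_{s<t}\E\|d_s\|^2\ge\sigma^2\kappa\sum_{s<t}\|e_i^T\bP^s\|^2 .
\]
If $\mathcal E_t\le\frac12$, then $\|\bP^t-\bJ\|_{\mathrm F}^2\le\frac12$. The first $t$ summands of $V_i$ then make up at least half of $V_i$. This proves the lower bound.

For the upper bound, let $\alpha=\sigma^2(H+t/N)\le\frac14$ and $U=\sum_{s<t}u_s$. The orthogonal expansion $Z_s=e_i^T\bP^s+\sum_{l<s}d_l\bP^{s-1-l}$ gives
\[
U\le(H+t/N)(1+\sigma^2U).
\]
Hence $\mu_s\le\sigma^2U\le2\alpha$ and $u_s\le y_s+2/N$ for $s\le t$. The same expansion gives $y_s\le1+\alpha\max_{l<s}u_l$, so $y_s\le2$. For $\tm\le s\le t$, expand only the last $\tm$ steps to obtain
\[
y_s\le\big(\tfrac14+\alpha\big)\max_{s-\tm\le l<s}y_l+\frac{2\alpha}N .
\]
By induction, $y_t\le2^{1-\lfloor t/\tm\rfloor}+4\alpha/N$. Multiplying by $N$ and adding $\mu_t\le2\alpha$ proves the theorem.

\section{Proof of Theorem 5}
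After $t$ rounds, the noise power at device $i$ equals $\nu^2\sum_{s<t}\sum_k\kappa_k(\bP^s)_{ik}^2$. For the deviation from the mean, replace $\bP^s$ by $\bP^s-\bJ$. This proves the first two claims.

Let $\Phi_{lk}$ be the product of the mixing matrices applied between local steps $k$ and $l>k$. For fixed $l$, or for fixed $k$, each power $\bP^{j\tau_2}$ occurs at most $\tau_1$ times. By monotonicity and $\sum_t\|\bP^t-\bJ\|\le2\tm$,
\[
\frac1N\sum_k\|\Phi_{lk}-\bJ\|_{\mathrm F}^2\le\Gamma,\qquad\sum_k\|\Phi_{lk}-\bJ\|\le\Theta .
\]
The second bound also holds for the sum over $l$.

Let $\Xi_l$ be the value of $\frac1N\E\|(\bI-\bJ)\bw\|_{\mathrm F}^2$ before step $l$. Unroll the recursion, and separate the noises from the exact gradients. The noises are martingale differences, and the exact gradients have mean square dispersion at most $2\zeta^2+2\beta^2\Xi_k$. Hence
\begin{align*}
\Xi_l\le{}&2(\eta^2\varsigma^2\Gamma+\nu^2H)\\
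&+4\eta^2\Theta\sum_{k<l}\|\Phi_{lk}-\bJ\|(\zeta^2+\beta^2\Xi_k).
\end{align*}
Since $4\eta^2\beta^2\Theta^2\le\frac49$, the average of $\Xi_l$ over $l<\tau_1T$ is at most $4(\eta^2\varsigma^2\Gamma+\nu^2H+2\eta^2\zeta^2\Theta^2)$.

Mixing preserves the mean. Smoothness and $\eta\le1/\beta$ therefore give
\begin{align*}
\E F(\bar\bw_{l+1})\le{}&\E F(\bar\bw_l)-\frac\eta2\E\|\nabla F(\bar\bw_l)\|^2+\frac{\eta\beta^2}2\Xi_l\\
&+\frac\beta{2N}\big(\eta^2\varsigma^2+\tau_2\nu^2\,1_{\{\tau_1\mid l+1\}}\big).
\end{align*}
Summing over $l<\tau_1T$ proves \eqref{learn}.

\end{document}
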